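# The Exact Error Exponent of Ground Truth Inference Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ground truth inference, a server recovers $m$ binary labels from the noisy answers of $n$ users of unknown ability. Wang and Xu proved an exponential error bound for this problem when single answers are protected and a nearly correct initial vector is given. They asked whether one can protect each user's whole record, as local differential privacy (LDP) requires, and whether the initial vector can be avoided. We answer both questions and determine the optimal error exponent, including its leading constant, for every privacy budget. We assume only that abilities are bounded away from the extremes and that the crowd is better than random on average. A three-round protocol attains the exponent without knowing the abilities, and no interactive protocol does better. We also find the optimal one-round exponent at high privacy in closed form. It is attained by reporting parities of answers, and it shows exactly when private majority voting is optimal in one round.

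**Keywords:** Local Differential Privacy · Crowdsourcing · Error Exponent

## 1 Introduction

A crowdsourcing platform collects many answers to the same questions and combines them. Users differ in reliability, so the platform has to learn how far to trust them while it learns the labels. The standard model for this task is due to Dawid and Skene [7]. Without privacy, its optimal error exponent was found by Gao, Lu and Zhou [10].

Answers may reveal a user's health or opinions, so users may wish to randomize them first. Wang and Xu [20] apply randomized response at level $\beta$ to every answer and then run a projected Dawid–Skene iteration. Their main theorem bounds the fraction of wrong labels, with high probability, by
$$2\exp\Big(-\frac n2\tanh^2(\beta/2)\,M_2\Big),\qquad M_2=\frac1n\sum_i(2p_i^*-1)^2,\tag{1}$$
where $p_i^*$ is the accuracy of user $i$.

This result leaves three issues. First, it protects the whole record only at level $\epsilon=m\beta$, and its conditions force $\epsilon\ge m^{3/4}$. Second, it needs an initial vector with error at most $\sqrt{\log m/m}$. Third, it has no matching lower bound. General results on private estimation [9] identify $n\min\{\epsilon^2,\epsilon,m\}/m$ as the effective number of users per task. They leave constant factors open, and a constant factor in the exponent changes the error by a power.

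Our contributions are as follows.

- We give a three-round $\epsilon$-LDP protocol with error $\exp(-(1-o(1))nw)$ for every $\epsilon>0$, where $w$ is defined in (4). It needs neither an initial vector nor the abilities (Theorem 2). At the same LDP budget, its exponent exceeds that of (1) by a factor of at least $(32-o(1))m/\epsilon$ when $1\ll\epsilon\ll m$.
- We prove that $nw$ is the optimal exponent over all $\epsilon$-LDP protocols, with any amount of interaction (Theorem 3).
- As $\epsilon\to0$, we show that the optimal one-round exponent is $\frac{n\epsilon^2}{8m}\max_k kM_k^2$, where $M_k$ is the $k$-th moment of the numbers $2p_i^*-1$. Private majority voting attains the term $k=1$. Interaction gains a further factor of at least four (Theorem 4).

## 2 Preliminaries

### 2.1 Local Differential Privacy

A channel $Q$ is *$\epsilon$-private* if $Q(z|u)\le e^\epsilon Q(z|u')$ for all $z,u,u'$. All outputs are discrete. We write $QP$ for the output law when the input has law $P$.

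Put $\tau=\tanh(\epsilon/2)$. Randomized response $\mathrm{RR}_\epsilon(x)$ maps $x\in[-1,1]$ to a random sign of mean $\tau x$. It is $\epsilon$-private.

A *protocol* has finitely many rounds. A user's message may depend on her answers, her private coins, earlier messages and public coins. The server's coins count as public.

**Definition 1.** A protocol is *$\epsilon$-LDP* if, for every value of the public coins, changing all answers of one user changes the probability of each transcript by a factor of at most $e^\epsilon$.

### 2.2 Problem Setting

We encode labels as signs. The ground truth is $y\in\{\pm1\}^m$. User $i$ answers $X_{ij}=y_j\xi_{ij}$, where the $\xi_{ij}$ are independent signs with mean $\theta_i=2p_i^*-1$. The risk of an estimator $\hat y$ is
$$R(y,\theta)=\frac1m\sum_j\mathbb P(\hat y_j\ne y_j).$$

Fix $b<1$ and $\mu>0$. A *profile* is a law $\nu$ on $[-b,b]$, and $M_k(\nu)$ is its $k$-th moment. We write $\nu_\theta$ for the empirical law of $\theta_1,\dots,\theta_n$, and $\operatorname{dist}$ for the 1-Wasserstein distance. The abilities are fixed, unknown, and belong to
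$$\Theta=\{\theta\in[-b,b]^n:\ M_1(\nu_\theta)\ge\mu\}.$$
Some sign condition is needed, because $(y,\theta)$ and $(-y,-\theta)$ generate the same data. Throughout,
$$\beta=\epsilon/m,\qquad N=n\min\{\epsilon^2,\epsilon,m\}/m .$$

## 3 Main Method

The server first computes a rough *pilot* estimate. It then spends almost all of its resources verifying the pilot. Finally it votes again on the few labels that fail verification. The ability update of the Dawid–Skene method is performed by the users: each compares her own answers with the pilot.

### 3.1 Voting and Verification

For a set $U$ of users and a set $J$ of tasks, $\mathrm{Vote}_\epsilon(U,J)$ denotes private majority voting. It orders $U$ at random and gives each task in $J$ its own $q=\lfloor|U|/|J|\rfloor$ users. Each of them sends $\mathrm{RR}_\epsilon$ of her answer, and the server takes the majority.

Two quantities measure how well a user can verify the pilot.

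For the first, let $P$ be the law of $(t,\xi_1,\dots,\xi_k)$, where $t\sim\nu$ and, given $t$, the $\xi_a$ are independent signs of mean $t$. Let $P_a$ be the same law with $\xi_a$ negated. Define
$$D^k_\epsilon(\nu)=\sup_{Q\ \epsilon\text{-private}}\ \sum_{a=1}^k\mathrm{KL}(QP\,\|\,QP_a),\qquad D_\epsilon(\nu)=\sup_kD^k_\epsilon(\nu).\tag{2}$$
The sequence $D_\epsilon^k$ is nondecreasing in $k$, since a channel may ignore a coordinate.

For the second, let $B_t$ be the law of a sign of mean $t$. For a nonconstant channel $W$ on $\{\pm1\}$, put $K_t(W)=\mathrm{KL}(WB_t\|WB_{-t})$. Let $I_t(W)$ be the mutual information of $W$ under input $B_t$. Define
$$F(t,\beta)=\sup_W\frac{K_t(W)}{\max\{\beta,I_t(W)\}},\qquad F(\nu,\beta)=\int F(t,\beta)\,d\nu(t).\tag{3}$$

### 3.2 Private Estimation by Verification

We use Algorithm 1 when $\epsilon\le\epsilon_0$ and Algorithm 2 otherwise. The threshold $\epsilon_0$ and all other parameters are fixed in the appendix, independently of $n$, $m$ and $\epsilon$.

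Let $\Gamma$ be a grid of spacing $h$ from $-b$ to $b$. The map $\rho$ clips its argument to $[-b,b]$ and rounds it at random, without bias, to an adjacent grid point.

**Algorithm 1** (parameters $\eta,k,h,r$). Split the users at random into groups $A_0$ and $V'$ of size $\lfloor\eta n\rfloor$, groups $A_1,\dots,A_r$ of size $\lfloor\eta n/r\rfloor$, and the remainder $V$.

1. *Pilot.*
   - Let $\tilde y=\mathrm{Vote}_\epsilon(A_0,[m])$.
   - For $1\le l\le r$, each $i\in A_l$ gets a uniform $l$-set $S_i$ of tasks and sends $Z_i=\mathrm{RR}_\epsilon(\prod_{j\in S_i}X_{ij})$.
   - The server computes $\hat M_l=(\tau|A_l|)^{-1}\sum_{i\in A_l}Z_i\prod_{j\in S_i}\tilde y_j$, and a profile $\hat\nu$ minimizing $\max_{l\le r}|M_l(\hat\nu)-\hat M_l|$. Let $\nu^\circ$ be the law of $\rho(t)$ for $t\sim\hat\nu$.

2. *Verification.*
   - Define $P,P_a$ from $\nu^\circ$. The server publishes $\tilde y$ and an $\epsilon$-private channel $Q$ whose value $D^\circ$ in (2) is at least $D^k_\epsilon(\nu^\circ)-\eta\epsilon^2$.
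   - Each $i\in V$ gets a uniform tuple $(j_{i1},\dots,j_{ik})$ of distinct tasks. She computes the average $\hat\theta_i$ of $X_{ij}\tilde y_j$ over the other $m-k$ tasks.
   - She sends $Z_i\sim Q(\cdot|U_i)$, where $U_i=\big(\rho(\hat\theta_i),(X_{ij_{ia}}\tilde y_{j_{ia}})_{a\le k}\big)$.
   - With $\ell_a=\log(QP/QP_a)$, task $j$ is *rejected* if
   $$\Lambda_j:=\sum_{(i,a):\,j_{ia}=j}\ell_a(Z_i)\ <\ T:=\frac{|V|}m(D^\circ-2\eta\epsilon^2).$$

3. *Repair.* Output $\mathrm{Vote}_\epsilon(V',J)$ on the rejected set $J$, and $\tilde y$ elsewhere.

**Algorithm 2** (parameters $\eta,h,\gamma$ and a finite set $\mathcal W$ of channels). First replace $\epsilon$ by $\min\{\epsilon,m\}$, so that $\beta\le1$. Split the tasks into two halves. Steps 2 and 3 are run separately for each half $H$.

1. *Pilot.* Split all tasks into $\lfloor\gamma\epsilon\rfloor$ batches whose sizes differ by at most one. Run $\mathrm{Vote}_1([n],\text{batch})$ independently on each batch, and publish the result $\tilde y$.

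2. *Verification.*
   - User $i$ computes the average $\hat\theta_i$ of $X_{ij}\tilde y_j$ over $j\notin H$. She publishes $t_i$, which is a uniform point of $\Gamma$ with probability $1/\epsilon$ and is $\rho(\hat\theta_i)$ otherwise.
   - Let $W_i\in\mathcal W$ maximize the ratio in (3) at $(t_i,\beta)$. Put $p_i=(1-\eta)\beta/\max\{\beta,I_{t_i}(W_i)\}$.
   - Let $Q_i^*$ act independently on the coordinates in $H$. It applies $W_i$ with probability $p_i$ and outputs $\perp$ otherwise. Let $R_i=Q_i^*B_{t_i}^{\otimes H}$.
   - With $x=(X_{ij}\tilde y_j)_{j\in H}$, she draws $Z_i^*\sim Q_i^*(\cdot|x)$ and an independent $Z_i'\sim R_i$. She *resamples* if
   $$Q_i^*(Z_i^*|x)>e^{(1-\eta/2)\beta|H|}R_i(Z_i^*),$$
   and otherwise resamples with probability $1/\epsilon$. She sends $Z_i=Z_i'$ if she resamples, and $Z_i=Z_i^*$ if not.
   - Put $\ell_i=\log(W_iB_{t_i}/W_iB_{-t_i})$ and $\ell_i(\perp)=0$. Task $j\in H$ is *rejected* if
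   $$\Lambda_j:=\sum_i\ell_i(Z_{ij})\ <\ T:=\sum_ip_iK_{t_i}(W_i)-\eta N.$$

3. *Repair.*
   - Pad or truncate the rejected set to a set $J\subseteq H$ of size $s=\lceil2\gamma m\rceil$.
   - Each user gets a uniform subset of $J$ of size $\min\{s,\lfloor h\epsilon\rfloor\}$. With probability $1/\epsilon$ she sends uniform signs on it. Otherwise she sends her answers on it.
   - On $J$, output the majority with weights $\operatorname{artanh}t_i$. On $H\setminus J$, output $\tilde y$.

**Theorem 1.** With the parameters chosen in the appendix, the protocol is $\epsilon$-LDP.

### 3.3 Theoretical Guarantees

Let $I_\infty(\nu)=-\frac12\int\log(1-t^2)\,d\nu(t)$. This is the non-private exponent per user found in [10]. We define the *collective wisdom under LDP* as
$$w(\nu)=\min\Big\{\frac{D_\epsilon(\nu)}m,\ \ \beta F(\nu,\beta),\ \ I_\infty(\nu)\Big\}.\tag{4}$$

**Theorem 2.** For every $\eta\in(0,1)$ there are parameters and a constant $C=C(b,\mu,\eta)$ such that the following holds. For all $\epsilon>0$, $m\ge C$ and $N\ge C$, and for all $y$, $\theta\in\Theta$ and $j$,
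$$\mathbb P(\hat y_j\ne y_j)\le\exp\big(-(1-\eta)\,n\,w(\nu_\theta)\big).$$

In particular, all labels are correct with probability at least $1-1/m$ once $(1-\eta)nw\ge2\log m$. The next theorem shows that no protocol improves the exponent throughout a neighborhood of any crowd, even if it is designed for that crowd.

**Theorem 3.** For every $\eta\in(0,1)$ there is $C=C(b,\mu,\eta)$ such that the following holds for all $\epsilon>0$, $m\ge C$ and $N\ge C$. For every $\theta\in\Theta$ and every $\epsilon$-LDP protocol, there are $y$ and $\theta'\in[-b,b]^n$ with $\operatorname{dist}(\nu_{\theta'},\nu_\theta)\le\eta$ and
$$R(y,\theta')\ge\exp\big(-(1+\eta)\,n\,w(\nu_{\theta'})\big).$$
If $\epsilon\ge C$, one can take $\theta'=\theta$.

The condition on $N$ is necessary. The bounds in Appendix A.4 show that the risk cannot tend to zero while $N$ stays bounded.

We now evaluate $w$. With $(t,\xi)\sim P$, put
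$$\kappa_k(\nu)=\max_{\|v\|_2=1}\Big(\mathbb E\Big|\frac t{1-t^2}\sum_{a\le k}v_a(\xi_a-t)\Big|\Big)^2,\qquad\kappa=\sup_k\kappa_k .$$
Also put $\psi(x)=(1+x)\log(1+x)$ and
$$\alpha(t,u)=(1+tu)\log\frac{1+tu}{1-tu}-2tu,\qquad \iota(t,u)=\tfrac{1+t}2\psi(u)+\tfrac{1-t}2\psi(-u)-\psi(tu).$$

**Proposition 1.**

(a) We have $2\tau^2\kappa_k\le D_\epsilon^k\le\frac12e^\epsilon(e^\epsilon-1)^2\kappa_k$. Hence $D_\epsilon=(1+O(\epsilon))\,\epsilon^2\kappa/2$ as $\epsilon\to0$. Moreover,
$$\max\Big\{(\mathbb E|t|)^2,\ \frac2\pi\Big(\mathbb E\frac{|t|}{\sqrt{1-t^2}}\Big)^2\Big\}\le\kappa\le\Big(\mathbb E\frac{|t|}{\sqrt{1-t^2}}\Big)^2 .$$

(b) We have $D_\epsilon^k(\nu)\le\epsilon F(\nu,\epsilon/k)\le\epsilon F(\nu,0)$, and
$$F(t,0)=\sup_{0<|u|\le1}\frac{\alpha(t,u)}{\iota(t,u)}\ge\frac{4t^2}{1-t^2}.$$

(c) If $\beta\le1$, then $F(\nu,\beta)\ge2M_2$. If $\beta\ge\frac12\log2$, then $\beta F(\nu,\beta)\ge I_\infty(\nu)$.

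(d) As $\epsilon\to\infty$, $D_\epsilon(\nu)/\epsilon\to F(\nu,0)$ uniformly over profiles with $M_1\ge\mu$.

As $m,N\to\infty$, the optimal exponent is therefore the following, up to a factor $1+o(1)$.

| Budget | Optimal exponent |
|---|---|
| $\epsilon\to0$ | $n\epsilon^2\kappa/(2m)$ |
| $\epsilon$ fixed | $nD_\epsilon/m$ |
| $1\ll\epsilon\ll m$ | $n\epsilon F(\nu,0)/m$ |
| $\epsilon=\beta m$, $\beta$ fixed | $n\min\{\beta F(\nu,\beta),I_\infty\}$ |
| $\epsilon\ge0.35\,m$ | $nI_\infty$, as without privacy |

The exponent in (1) is at most $n\beta^2M_2/8$, while the third row is at least $4n\beta M_2$. This gives the factor $32m/\epsilon$. In the last two rows, $\min\{2\beta M_2,I_\infty\}$ already exceeds $\frac12\tanh^2(\beta/2)M_2$.

These comparisons are at equal LDP budget. We do not claim that our protocol also protects single answers at level $\epsilon/m$.

## 4 Comparison with Private Majority Voting

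Private majority voting, $\mathrm{Vote}_\epsilon([n],[m])$, uses one round. We compare it with the best one-round protocol.

*Parity voting* has an order $k$ and a sign $\varsigma$. A small random group $A_0$ produces $\tilde y=\mathrm{Vote}_\epsilon(A_0,[m])$. In the same round, every other user gets a uniform $k$-set $S_i$ and sends $Z_i=\mathrm{RR}_\epsilon(\prod_{j\in S_i}X_{ij})$. The server outputs
$$\hat y_j=\operatorname{sign}\Big(\varsigma\sum_{i:\,j\in S_i}Z_i\prod_{j'\in S_i\setminus\{j\}}\tilde y_{j'}\Big).$$
Let $\omega(\nu)=\max_{k\ge1}kM_k(\nu)^2$.

**Theorem 4.** Let $\epsilon\le1$, $\eta\in(0,1)$, $\theta\in\Theta$ and $m,N\ge C(b,\mu,\eta)$.

(a) If $k$ attains $\omega(\nu_\theta)$ and $\varsigma=\operatorname{sign}M_k(\nu_\theta)$, then parity voting has risk at most $\exp\big(-(1-\eta)\frac{n\tau^2}{2m}\omega(\nu_\theta)\big)$.

(b) For every one-round $\epsilon$-LDP protocol, there are $y$ and $\theta'\in[-b,b]^n$ with $\operatorname{dist}(\nu_{\theta'},\nu_\theta)\le\eta$ and
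$$R(y,\theta')\ge\exp\Big(-(1+\eta+C_0\epsilon)\frac{n\epsilon^2}{8m}\,\omega(\nu_{\theta'})\Big).$$
Here $C_0$ is an absolute constant. If each user reports on a single publicly chosen task, then $\omega$ can be replaced by $M_1^2$.

Unlike Theorem 2, part (a) uses some knowledge of the crowd, namely $k$ and $\varsigma$.

Let $\epsilon\to0$ and measure exponents in units of $n\epsilon^2/(8m)$. Majority voting attains $M_1^2$, by Lemma 1 below. The best one-round protocol attains $\omega$. The best interactive protocol attains $4\kappa$, and $\kappa\ge\omega$ (take $f=\xi_1\cdots\xi_k$ in (6) below). Three examples show the gaps.

- For identical users, majority voting is optimal in one round exactly when $\theta_i^2\le1/2$.
- For identical users of accuracy $0.95$, the three exponents are $0.81$, about $1.74$, and at least $10.8$.
- For abilities $\pm t$ with $M_1=t^2$ and $t$ small, $\omega=2t^4$ while $\kappa\ge t^2$. So the gain from interaction is unbounded over crowds.

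## 5 Related Work

Without privacy, Gao and Zhou [11] analyzed projected EM, and Gao, Lu and Zhou [10] found the exact exponent. Estimators that need no supplied initial vector appear in [4, 11, 21]. They work with full answer vectors, which are not available under a small LDP budget.

The closest work is that of Wang and Xu [20]. The mechanisms of [17, 19] also perturb crowdsourced answers, and [19] uses a per-answer notion of privacy. These papers do not determine an optimal exponent. Recent work on private voting [12] bounds the margin needed in a single election.

For general LDP estimation, rates up to constants are known [1, 3, 8, 9], and we do not claim the order $N$ as new. Our converse follows the Assouad method and the transcript factorization used in [9]. The optimality of binary mechanisms at high privacy, which underlies Proposition 1(a), goes back to [15]. To our knowledge, the exact exponent (4), its attainment with unknown abilities, and the formula $\omega$ are new.

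Several design ideas come from elsewhere. Guessing, confirming and retrying is the principle of Chernoff's sequential designs [6] and of Yamamoto–Itoh feedback coding [14]. The trade-off (3) is of the type studied by Ahlswede and Csiszár [2]. Resampling atypical outputs to obtain pure privacy follows Bun, Nelson and Stemmer [5]. Parity queries in non-private crowdsourcing are studied in [16].

## 6 Conclusion

We determined the optimal error exponent of ground truth inference under LDP at every budget, and attained it in three rounds without an initial vector.

Some questions remain. At fixed $\epsilon$, the quantity $D_\epsilon$ is given by a variational formula, and we know no closed form for it. Our one-round exponent is sharp only as $\epsilon\to0$. The constants $C$ come from compactness and are not explicit. We have not treated perfect users or abilities that vary across tasks.

## A Omitted Proofs

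### A.1 Privacy and Voting

*Proof of Theorem 1.* In Algorithm 1, each user sends at most one message, through an $\epsilon$-private channel.

In Algorithm 2, the pilot costs at most $\gamma\epsilon$. For each half there are three further costs.

- Publishing $t_i$ costs at most $\log(|\Gamma|\epsilon)$.
- Given $t_i$, the density of $Z_i$ with respect to $R_i$ lies between $1/\epsilon$ and $2e^{(1-\eta/2)\beta|H|}$. This costs at most $(1-\eta/2)\beta|H|+\log(2\epsilon)$.
- Every repair message has probability at least $2^{-h\epsilon}/\epsilon$. This costs at most $h\epsilon+\log\epsilon$.

By composition, the total is at most $(1-\eta/2+\gamma+2h)\epsilon+2\log(2|\Gamma|\epsilon^3)$. This is at most $\epsilon$ if $\gamma\le h\le\eta/12$ and $\epsilon_0$ is large. We require these conditions, and $m>\epsilon_0$. ∎

**Lemma 1.** Suppose $U$ has mean ability $\bar\theta\ge0$, and let $J'\subseteq J$. Then $\mathrm{Vote}_\epsilon(U,J)$ is wrong on all of $J'$ with probability at most $\exp(-q|J'|\tau^2\bar\theta^2/2)$.

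*Proof.* Multiply each of the $q|J'|$ reports by its true label. On the event in question, the sum $Y$ of these products is nonpositive. The voters form a uniform sample without replacement. So for $\lambda\ge0$, Maclaurin's inequality gives
$$\mathbb Ee^{-\lambda Y}\le(\cosh\lambda-\tau\bar\theta\sinh\lambda)^{q|J'|}.$$
The minimum of the base over $\lambda$ is $\sqrt{1-\tau^2\bar\theta^2}$. ∎

### A.2 The Critical Quantities

Under $P$, put $\sigma_a=2t(\xi_a-t)/(1-t^2)$. Then
$$\frac{dP_a}{dP}=\frac{1-t\xi_a}{1+t\xi_a}=1-\sigma_a.$$
Let $Q$ be $\epsilon$-private with output $Z$, and put $g_z=Q(z|\cdot)/QP(z)$. This function has mean one under $P$, and its range has length at most $e^\epsilon-1$.

Put $s_a(z)=\mathbb E[\sigma_a|Z=z]=\mathbb E[(g_z-1)\sigma_a]$ and $\phi(x)=x-1-\log x$. Then
$$1-s_a=\frac{QP_a}{QP}\in[e^{-\epsilon},e^\epsilon],\qquad \sum_a\mathrm{KL}(QP\|QP_a)=\mathbb E\sum_a\phi(1-s_a(Z)).\tag{5}$$
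Exchanging two suprema gives
$$4\kappa_k=\sup_{|f|\le1}\sum_a(\mathbb Ef\sigma_a)^2.\tag{6}$$

Next, write a channel on $\{\pm1\}$ as $W(z|\xi)=c_z(1+u_z\xi)$. Under the weights $c_z$, the variable $u\in[-1,1]$ is centered, and direct substitution gives
$$K_t(W)=\mathbb E\,\alpha(t,u),\qquad I_t(W)=\mathbb E\,\iota(t,u).\tag{7}$$
The functions $\alpha/u^2$ and $\iota/u^2$ extend continuously to $[-b,b]\times[-1,1]$. Their values at $u=0$ are $2t^2$ and $(1-t^2)/2$. The second function is positive everywhere, by strict convexity of $\psi$.

*Proof of Proposition 1(a)–(c).*

(a) Up to an additive constant, $g_z$ equals $\frac12(e^\epsilon-1)f$ with $|f|\le1$. So (6) gives $\sum_as_a^2\le(e^\epsilon-1)^2\kappa_k$. The upper bound follows from (5) and $\phi(x)\le(x-1)^2/(2\min\{1,x\})$.

For the lower bound, take $Z=\mathrm{RR}_\epsilon(f)$. The total variation distance between $QP$ and $QP_a$ is then $\frac\tau2|\mathbb Ef\sigma_a|$. Apply Pinsker's inequality and (6).

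The two lower bounds on $\kappa$ come from $k=1$, and from the central limit theorem with $v_a=k^{-1/2}$. The upper bound is Cauchy–Schwarz given $t$.

(b) By joint convexity of KL, it suffices to treat a point mass $\nu=\delta_t$. Given $Q$, build a channel $W$ as follows. It places its input at a uniform position $a$, fills the other positions from $B_t$, applies $Q$, and outputs $(a,Z)$. Then $K_t(W)=\frac1k\sum_a\mathrm{KL}(QP\|QP_a)$. By independence of the $\xi_a$ and privacy,
$$I_t(W)=\frac1k\sum_aI(\xi_a;Z)\le\frac1kI(\xi;Z)\le\frac\epsilon k.$$
Hence $K_t(W)\le\frac\epsilon kF(t,\epsilon/k)$, which proves the first claim.

By (7), $F(t,0)\le\sup_u\alpha/\iota$. For the reverse inequality, let $u=u_0$ with probability $\delta$, and $u=-\delta u_0/(1-\delta)$ otherwise. As $\delta\to0$, the ratio $K_t/I_t$ tends to $\alpha(t,u_0)/\iota(t,u_0)$. Letting $u_0\to0$ gives the value $4t^2/(1-t^2)$.

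(c) The identity channel has $I_t\le\log2$ and $K_t=t\log\frac{1+t}{1-t}\ge\max\{2t^2,-\log(1-t^2)\}$. ∎

Part (d) is proved in A.4 and is not used before then.

**Lemma 2.** The function $F$ is continuous on $[-b,b]\times[0,1]$. For each $\eta>0$ there is a finite set $\mathcal W$ of nonconstant channels, with finite alphabets and positive entries, that attains $F$ within $\eta$ at every point of this set.

*Proof.* By (7), $K_t/I_t$ is bounded, and $(|K_t-K_{t'}|+|I_t-I_{t'}|)/I_t\to0$ uniformly in $W$ as $|t-t'|\to0$. So $F$ is continuous in $t$, uniformly in $\beta$.

For fixed $t$, the function $F$ is nonincreasing and lower semicontinuous in $\beta$, while $\beta F$ is nondecreasing. So $F$ is continuous in $\beta$, and hence jointly continuous.

Merging rare outputs and shrinking $u$ slightly shows that finite, positive channels give the same supremum. For each such channel, the points where it attains more than $F-\eta$ form an open set. These sets cover a compact domain, so finitely many suffice. ∎

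**Lemma 3.** Fix $\epsilon_0$. There is $C_1=C_1(b,\epsilon_0)$ such that for all $\epsilon\le\epsilon_0$ and all $k$,
$$|D_\epsilon^k(\nu)-D_\epsilon^k(\nu')|\le C_1\epsilon^2\operatorname{dist}(\nu,\nu')^{1/2}.\tag{8}$$
Moreover, for each $\eta>0$ there is $k$ such that $D_\epsilon^k(\nu)\ge D_\epsilon(\nu)-\eta\epsilon^2$ for all $\nu$ and all $\epsilon\le\epsilon_0$.

*Proof.* Implied constants depend only on $b$ and $\epsilon_0$. On the range in (5), $|\phi'(x)|\le e^{\epsilon_0}|x-1|$. Therefore
$$\Big|\sum_a\phi(1-s_a)-\sum_a\phi(1-s_a')\Big|\le e^{\epsilon_0}(\|s\|_2+\|s'\|_2)\,\|s-s'\|_2.\tag{9}$$

Couple $t\sim\nu$ and $t'\sim\nu'$ optimally. Given them, couple the pairs $(\xi_a,\xi_a')$ independently, each disagreeing with probability $|t-t'|/2$. Let $Z\sim Q(\cdot|t,\xi)$. The conditional law of $Z$ given $(t',\xi')$ is a mixture of rows of $Q$, so it is an $\epsilon$-private channel. Its vector in (5) is $s_a'(z)=\mathbb E[(g_z-1)\sigma_a']$.

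Each of the families $(\sigma_a)$, $(\sigma_a')$ and $(\sigma_a-\sigma_a')$ is orthogonal. Also $\mathbb E(\sigma_a-\sigma_a')^2=O(\operatorname{dist}(\nu,\nu'))$. Bessel's inequality gives
$$\|s\|_2,\|s'\|_2=O(\epsilon),\qquad\|s-s'\|_2=O\big(\epsilon\operatorname{dist}(\nu,\nu')^{1/2}\big).$$
Now (9) and symmetry prove (8).

Next let $\epsilon'<\epsilon$ and $\lambda=(e^{\epsilon'}-1)/(e^\epsilon-1)$. The channel $\lambda Q+(1-\lambda)QP$ multiplies the length of the range of $g_z$ by $\lambda$ and does not lower its minimum. It is therefore $\epsilon'$-private. It has the same output law as $Q$, and its vector in (5) is $\lambda s$. By (9), $D^k_\epsilon$ is Lipschitz in $\epsilon\le\epsilon_0$, uniformly in $k$.

Fix $\nu$. Since $\kappa_k\uparrow\kappa$, Proposition 1(a) gives the last claim for all $\epsilon$ below some $\epsilon_1>0$. On $[\epsilon_1,\epsilon_0]$, the uniform Lipschitz bound makes the convergence $D^k_\epsilon\uparrow D_\epsilon$ uniform. Finally, (8) and a finite net of the compact set of profiles make $k$ independent of $\nu$. ∎

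### A.3 Proof of Theorem 2

We analyze Algorithm 1 for an arbitrary $\epsilon_0$. The analysis of Algorithm 2 then fixes $\epsilon_0$. In each part we lose a factor $1-O(\eta)$ in the exponent, and we rescale $\eta$ at the end.

#### Algorithm 1

Put $N_0=n\epsilon^2/m\ge N$ and $D=D_\epsilon(\nu_\theta)$. By Proposition 1(a), $\epsilon^2/L\le D\le L\epsilon^2$ for some $L=L(b,\mu,\epsilon_0)$. Call an event *negligible* if its probability is at most $e^{-LN_0}$.

Take $\eta<1/6$ and choose the other parameters in the following order.

- Take $k\ge\epsilon_0$ as in Lemma 3.
- Take $h\le1$ such that $C_1\sqrt{2h}\le\eta$ and $12k^2h(e^\epsilon-1)^2\le\eta\epsilon^2$ for all $\epsilon\le\epsilon_0$.
- Take $r$ and $\zeta>0$ such that two profiles whose first $r$ moments agree within $\zeta$ are within distance $h^2$. They exist by compactness, since moments determine a profile.
- Take $\gamma\le\min\{h^2,\mu/2,\zeta/(8r)\}$, small enough for Step 5.
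- Take $C$ large.

**Step 1: the first round.** Outside a negligible event, three properties hold:

- every group has a profile within $\gamma$ of $\nu_\theta$;
- $\tilde y$ has at most $\gamma m$ errors;
- $\operatorname{dist}(\hat\nu,\nu_\theta)\le h^2$.

The first fails with probability $O(e^{-cn})$. This follows from Hoeffding's inequality for sampling without replacement [13], applied to the distribution function at finitely many points.

Given the first, Lemma 1 shows that the second fails with probability at most $2^me^{-cmN_0}$.

Given both, $\hat M_l$ has bias at most $3l\gamma$ as an estimate of $M_l(\nu_\theta)$. It deviates from its mean by more than $\gamma$ with probability at most $2e^{-cmN_0}$. Otherwise the first $r$ moments of $\hat\nu$ and $\nu_\theta$ agree within $8r\gamma\le\zeta$.

Here $c>0$ does not depend on $n,m,\epsilon$, and $n\ge mN_0/\epsilon_0^2$. So the claim holds for large $C$. From now on we condition on such a first round.

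**Step 2: the law of the inputs.** Fix a task $j$ and a position $a$. Let $\bar P_{j,a}$ be the law of $U_i$ given $j_{ia}=j$, averaged over $i\in V$. We claim that it is within total variation $12kh$ of $P$ if $\tilde y_j=y_j$, and of $P_a$ otherwise. We pass from one law to the other in four steps.

1. The pilot is wrong on one of the other $k-1$ selected tasks with probability at most $2k\gamma$.
2. Given the tuple, $\hat\theta_i$ is independent of the $k$ signs, and $\mathbb E|\hat\theta_i-\theta_i|\le4\gamma+\sqrt{2/m}\le5h^2$. The law of $\rho(t)$ is $(1/h)$-Lipschitz in $t$. So replacing $\rho(\hat\theta_i)$ by $\rho(\theta_i)$ costs at most $5h$.
3. Replacing the profile of $V$ by $\hat\nu$ costs at most $2h^2(1/h+k)$.
4. Changing the mean of the signs from $t$ to $\rho(t)$ costs at most $kh$.

These costs sum to at most $12kh$, as claimed.

If $|f|\le e^\epsilon-1$, privacy shows that $u\mapsto\sum_zQ(z|u)f(z)$ has oscillation at most $(e^\epsilon-1)^2$. We apply this to $f=\ell_a$ and to $f=e^{\ell_a}-1$. Note that $\sum_a\mathbb E_{QP}\ell_a=D^\circ$ and $\mathbb E_{QP_a}e^{\ell_a}=1$.

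Let $Y_{ij}$ be the contribution of user $i$ to $\Lambda_j$. Since $\mathbb P(j_{ia}=j)=1/m$, the choice of $h$ gives
$$\sum_{i\in V}\mathbb EY_{ij}\ge\frac{|V|}m(D^\circ-\eta\epsilon^2)\qquad\text{if }\tilde y_j=y_j,\tag{10}$$
$$\sum_{i\in V}\mathbb E(e^{Y_{ij}}-1)\le\eta N_0\qquad\text{if }\tilde y_j\ne y_j.\tag{11}$$

**Step 3: accepting a wrong label.** By (11) and independence across users, a given wrong pilot label is accepted with probability at most $e^{-T+\eta N_0}$. Since $\operatorname{dist}(\nu^\circ,\nu_\theta)\le2h$, Lemma 3 gives $D^\circ\ge D-3\eta\epsilon^2$. So this probability is at most
$$\exp\big(-(1-3\eta)nD/m+6\eta N_0\big).\tag{12}$$

**Step 4: few labels are rejected.** Fix a set $J'$ of $\lceil\gamma m\rceil$ tasks with correct pilot labels. Put $Y_i=\sum_{j\in J'}Y_{ij}$. Then $|Y_i|\le k\epsilon$ and $\mathbb EY_i^2\le k^2\epsilon^2|J'|/m$.

Take $\lambda=\eta/(2k^2)$, and use (10) together with $e^{-x}\le1-x+x^2$ for $|x|\le1$. All of $J'$ is rejected with probability at most
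$$e^{\lambda|J'|T}\prod_i\mathbb Ee^{-\lambda Y_i}\le\exp\Big(-\frac{|V||J'|\epsilon^2}m(\lambda\eta-\lambda^2k^2)\Big)\le e^{-cmN_0}.$$
There are at most $2^m$ such sets. Hence $|J|\le2\gamma m$ outside a negligible event.

**Step 5: repair.** The answers of $V'$ are independent of $J$. If $|J|\le2\gamma m$, each rejected task gets at least $\eta n/(8\gamma m)$ voters. By Lemma 1, it is labeled wrongly with probability at most $\exp(-\eta n\tau^2\mu^2/(64\gamma m))$. This is negligible for small $\gamma$.

Adding the three negligible events to (12) gives $\mathbb P(\hat y_j\ne y_j)\le\exp(-(1-O(\eta))nD/m)$.

#### Algorithm 2

Capping $\epsilon$ at $m$ does not change $\beta F(\nu,\beta)$, because $I_t\le\log2$. So assume $\beta\le1$, which gives $N=n\beta$. We prove
$$\mathbb P(\hat y_j\ne y_j)\le\exp\big(-(1-O(\eta))\,n\min\{\beta F(\nu_\theta,\beta),I_\infty(\nu_\theta)\}\big).\tag{13}$$

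Now let $L=\max F$, and call an event *negligible* if its probability is at most $e^{-LN}$. Take $\mathcal W$ from Lemma 2. Then choose, in order, $h$ small, $\gamma\le h/12$ small with $1/\gamma$ an integer, $\epsilon_0$ large, and $C$ large.

In Steps 1–5, implied constants depend only on $b,\mu,\eta,\mathcal W$. In particular $p_i=O(\beta)$ and $\ell_i=O(1)$.

**Step 1: pilot and self-assessment.** Each task has between $\gamma N/8$ and $\gamma n$ pilot voters. By Lemma 1, the pilot has more than $\gamma m$ errors with probability at most $2^me^{-c\gamma^2mN}$, which is negligible.

Call the answers used in the pilot *spent*. There are at most $\gamma m$ per user and at most $\gamma n$ per task. Condition on the first round, including the values of the spent answers, and suppose the pilot has at most $\gamma m$ errors. The unspent answers remain independent with their original laws.

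Fix a half $H$. Call user $i$ *good* if $|t_i-\theta_i|\le3h$. The bias of $\hat\theta_i$ is at most $12\gamma\le h$. So users are bad independently, each with probability at most $1/\epsilon+2e^{-mh^2/6}\le2/\epsilon$.

More than $hn$ users are bad with probability at most $2^n(2/\epsilon)^{hn}$, which is negligible. Condition also on values $(t_i)$ with at most $hn$ bad users. This does not affect the answers in $H$.

**Step 2: resampling is rare.** For a good user, $\log(Q_i^*(Z_i^*|x)/R_i(Z_i^*))$ is a sum of independent bounded terms, one for each $j\in H$. Each term is nonzero with probability at most $p_i$.

A term with an unspent answer and a correct pilot label has mean $p_i(I_{t_i}(W_i)+O(h))$. At most $2\gamma m$ terms are of another kind. So the sum has mean at most $(1-\eta)\beta|H|+O(h\epsilon)$ and variance $O(\epsilon)$.

For small $h$, the resampling threshold exceeds this mean by at least $\eta\epsilon/8$. By Chebyshev's inequality, she resamples with probability $O(1/\epsilon)$, which is at most $h$. The same bound holds given any one coordinate $Z_{ij}^*$, since that moves the mean by $O(1)$.

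**Step 3: accepting a wrong label.** Let $j\in H$ with $\tilde y_j\ne y_j$. Suppose $i$ is good and $X_{ij}$ is unspent. The input at $j$ has law $B_{-\theta_i}$, and $\mathbb E_{W_iB_{-t_i}}e^{\ell_i}=1$. Hence
$$\mathbb E(e^{\ell_i(Z_{ij}^*)}-1)=O(h\beta).$$
By Step 2, the probability that she resamples and that $Z_{ij}^*$ or $Z_{ij}'$ differs from $\perp$ is at most $2hp_i$. So the same estimate holds for $Z_{ij}$.

Each of the at most $2hn$ other users contributes $O(\beta)$. Therefore
$$\mathbb P(\Lambda_j\ge T)\le e^{-T+O(hN)}\le e^{-T+\eta N}.\tag{14}$$
By Lemma 2, for small $h$,
$$T+\eta N=\sum_ip_iK_{t_i}(W_i)\ge(1-\eta)N\big(F(\nu_\theta,\beta)-2\eta\big).\tag{15}$$

**Step 4: few labels are rejected.** More than $2hn$ users resample with probability at most $2^nO(1/\epsilon)^{hn}$, which is negligible.

Fix a set $U$ of at most $2hn$ users. Fix a set $J'\subseteq H$ of $\lceil\gamma m\rceil$ tasks with correct pilot labels. Consider
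$$\sum_{j\in J'}\Big(\sum_{i\notin U}\ell_i(Z^*_{ij})+\sum_{i\in U}\ell_i(Z'_{ij})\Big).$$
When $U$ is the set of users who resample, this equals $\sum_{j\in J'}\Lambda_j$. For fixed $U$, its terms are independent and bounded, with total variance $O(|J'|N)$.

For each $j$, all but at most $4hn$ terms have mean $p_i(K_{t_i}(W_i)+O(h))$, and the rest have mean $O(\beta)$. So for small $h$ the sum has mean at least $|J'|(T+\eta N/2)$. By Bernstein's inequality, it falls below $|J'|T$ with probability at most $e^{-c\gamma mN}$.

There are at most $2^{n+m}$ pairs $(U,J')$, and $mN=n\epsilon$. For large $\epsilon_0$ and $C$, the union of these events is negligible. Outside these events at most $2\gamma m$ tasks of $H$ are rejected, and all of them enter $J$.

**Step 5: repair.** The set $J$ depends on the answers, but its size is fixed. Condition on all answers and on the first two rounds, and suppose $j\in J$. Users then report on $j$ independently, each with probability
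$$p=\min\{1,\lfloor h\epsilon\rfloor/s\}\ge\min\{1,h\beta/(6\gamma)\}.$$
By Markov's inequality, the weighted vote is wrong with probability at most $\prod_i\varphi_i$, where
$$\varphi_i=1-p+p\,\frac{1-(1-1/\epsilon)\,t_iX_{ij}y_j}{\sqrt{1-t_i^2}}.$$
This bound does not involve $J$. So we may drop the indicator of $j\in J$ and average over the independent unspent answers.

For a good user with $X_{ij}$ unspent,
$$\mathbb E\varphi_i\le1-p\big(1-\sqrt{1-\theta_i^2}\big)+O(hp).$$
For the at most $2hn$ others, $\mathbb E\varphi_i\le1+O(p)$.

If $p=1$, the product is at most $e^{-nI_\infty+O(hn)}\le e^{-(1-\eta)nI_\infty}$. If $p<1$, it is at most $e^{-np\mu^2/4}\le e^{-Nh\mu^2/(24\gamma)}$, which is negligible for small $\gamma$.

Outside the negligible events, a wrong output requires either a wrong acceptance or a wrong repair. We have $F(\nu_\theta,\beta)\ge2\mu^2$ and $I_\infty\ge\mu^2/2$. So (14), (15) and Step 5 give (13). Both algorithms therefore attain the exponent $(1-O(\eta))nw$. ∎

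### A.4 Lower Bounds

Write $y^j$ for $y$ with coordinate $j$ negated.

**Lemma 4.** Let $y$ be uniform, and let the $\theta_i\sim\nu_i$ be independent. The average risk $\bar R$ of any $\epsilon$-LDP protocol satisfies
$$\bar R\ge\frac13\exp\Big(-\frac1m\sum_iD^m_\epsilon(\nu_i)\Big).$$

*Proof.* Condition on the public coins. The private coins are independent, so a transcript $z$ has probability $\prod_iq_i(z,X_i)$ given the answers. Here $q_i$ is the probability that user $i$ sends her part of $z$ when shown the other parts.

Let $\bar q_i(z,y)$ be the mean of $q_i(z,X_i)$ given $y$. The transcript law is then $\Pi_y(z)=\prod_i\bar q_i(z,y)$.

For fixed $i$ and $y$, define
$$Q_i(z|t,\xi)=q_i(z,y\xi)\prod_{i'\ne i}\bar q_{i'}(z,y),$$
where $y\xi$ is the coordinatewise product. This channel is $\epsilon$-private by Definition 1. Define $P,P_j$ from $\nu_i$ with $k=m$. Then $Q_iP=\Pi_y$, and $Q_iP/Q_iP_j=\bar q_i(\cdot,y)/\bar q_i(\cdot,y^j)$. Consequently
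$$\sum_j\mathrm{KL}(\Pi_y\|\Pi_{y^j})=\sum_i\sum_j\mathrm{KL}(Q_iP\|Q_iP_j)\le\sum_iD_\epsilon^m(\nu_i).$$

Now draw $(y,j)$ uniformly. The event $\hat y_j=y_j$ has probability $1-\bar R$ when $z\sim\Pi_y$, and probability $\bar R$ when $z\sim\Pi_{y^j}$. By data processing,
$$\frac1m\sum_iD_\epsilon^m(\nu_i)\ge(1-\bar R)\log\frac1{\bar R}-\log2\ge\log\frac1{3\bar R}.\qquad∎$$

We record three lower bounds.

First, take $\nu_i=\delta_{\theta_i}$ and use Proposition 1(b). For every fixed $\theta$,
$$\max_yR(y,\theta)\ge\tfrac13e^{-n\beta F(\nu_\theta,\beta)}.\tag{16}$$

Second, we use the non-private argument of [10]. Reveal $\theta$, all answers, and all labels but one. The Bayes error for the remaining label is $\frac12e^{-nI_\infty}\mathbb E\exp(-|\sum_i\varepsilon_i\operatorname{artanh}\theta_i|)$, where the $\varepsilon_i$ are independent fair signs. By Jensen's inequality,
$$\max_yR(y,\theta)\ge\tfrac12e^{-nI_\infty(\nu_\theta)-\sqrt n\operatorname{artanh}b}.\tag{17}$$

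Third, draw the abilities $\theta_i'$ independently from one profile $\nu$. The inequality of [18] states that an empirical distribution function deviates by more than $x$ with probability at most $2e^{-2nx^2}$. Hence
$$\mathbb P(\operatorname{dist}(\nu_{\theta'},\nu)>\delta)\le2e^{-n\delta^2/2}.\tag{18}$$
Suppose $D_\epsilon(\nu)/m\le\delta^2/4$ and $n\delta^2\ge13$. Subtracting (18) from the bound of Lemma 4 gives $y$ and $\theta'$ with
$$\operatorname{dist}(\nu_{\theta'},\nu)\le\delta,\qquad R(y,\theta')\ge\tfrac14e^{-nD_\epsilon(\nu)/m}.\tag{19}$$

*Proof of Proposition 1(d).* Tune Algorithm 2 for $\mu/2$ and for relative loss $\eta$ in (13). Fix $\epsilon>\epsilon_0$, a profile $\nu$ with $M_1\ge\mu$, and $\delta\le\mu/2$. Apply (19) to this algorithm and compare with (13). Let $n\to\infty$, then $m\to\infty$, then $\delta\to0$. By continuity of $F$,
$$D_\epsilon(\nu)\ge(1-\eta)\epsilon F(\nu,0).$$
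The threshold $\epsilon_0$ does not depend on $\nu$. Part (b) gives the matching upper bound. ∎

*Proof of Theorem 3.* Let $\eta'=\eta/10$. By Proposition 1(d), there is $\epsilon_1$ such that for $\epsilon\ge\epsilon_1$,
$$w(\nu_\theta)\ge(1-\eta')\min\{\beta F(\nu_\theta,\beta),I_\infty(\nu_\theta)\}.$$
In this range, (16) and (17) prove the theorem with $\theta'=\theta$. Their lower-order terms are absorbed for large $C$, because $n\beta F\ge2\mu^2N$, $I_\infty\ge\mu^2/2$ and $n\ge N$.

Now let $\epsilon<\epsilon_1$. Use Proposition 1(b) and the continuity of $F$ at $\beta=0$. For large $m$, they give $w(\nu')\ge(1-\eta')D_\epsilon(\nu')/m$ for every profile $\nu'$ with $M_1\ge\mu/2$.

By (8) and $D_\epsilon(\nu_\theta)\ge2\tau^2\mu^2$, there is $\delta\le\min\{\eta,\mu/2\}$ such that $D_\epsilon(\nu')\ge(1-\eta')D_\epsilon(\nu_\theta)$ whenever $\operatorname{dist}(\nu',\nu_\theta)\le\delta$. This $\delta$ depends only on $b,\mu,\eta$. Apply (19) with $\nu=\nu_\theta$. For large $C$, its conditions hold and its factor $\frac14$ is absorbed. ∎

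### A.5 Proof of Theorem 4

(a) We have $kb^{2k}\ge kM_k^2\ge\mu^2$. So $k$ is bounded and $|M_k|$ is bounded below, in terms of $b$ and $\mu$.

Take $|A_0|=\lfloor\eta n/4\rfloor$, let $V$ be the remaining users, and take $\gamma$ small. We argue as in Step 1 for Algorithm 1. Except with probability $e^{-cmN}$, the pilot has at most $\gamma m$ errors and the profile of $V$ is within $\gamma$ of $\nu_\theta$. Condition on this.

Let $Y_i$ be $\varsigma y_j$ times the term of user $i$ in the sum defining $\hat y_j$, and let $Y_i=0$ if $j\notin S_i$. Then $Y_i\in\{0,\pm1\}$ and $\mathbb P(Y_i\ne0)=k/m$. The average of $\mathbb EY_i$ over $V$ is at least $xk/m$, where $x=\tau(|M_k|-5k\gamma)$. Hence
$$\mathbb P\Big(\sum_iY_i\le0\Big)\le\min_{\lambda\ge0}\exp\Big(\frac{|V|k}m(\cosh\lambda-x\sinh\lambda-1)\Big)\le\exp\Big(-\frac{|V|kx^2}{2m}\Big).$$
This proves (a) for small $\gamma$ and large $C$.

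(b) Condition on the public coins, so that user $i$ applies a fixed $\epsilon$-private channel $Q_i$. Draw $y$ uniformly, and draw the abilities independently from $\nu=\nu_\theta$. Implied constants below are absolute.

Write $Q_i(z|x)=c_zg_z(x)$, where $g_z$ has mean one under the uniform law. Then $\sum_zc_z=1$, $e^{-\epsilon}\le g_z\le e^\epsilon$, and $\operatorname{Var}g_z\le(e^\epsilon-1)^2/4$. Given $y$, the message has law $c_zG_z(y)$, with Fourier expansion
$$G_z(y)=\sum_{S\subseteq[m]}M_{|S|}\,\hat g_z(S)\prod_{j\in S}y_j.$$
Put $\chi_i(y,j)=\sum_zc_z(G_z(y)-G_z(y^j))^2$. By Parseval's identity,
$$\mathbb E_y\sum_j\chi_i(y,j)=4\sum_zc_z\sum_S|S|M_{|S|}^2\hat g_z(S)^2\le(e^\epsilon-1)^2\omega(\nu).\tag{20}$$
If the message depends on one task, only sets with $|S|\le1$ occur, and $M_1^2$ replaces $\omega$.

Fix $(y,j)$, and let $f_i,f_i'$ be the message laws of user $i$ under $y$ and $y^j$. Put $a_i=\sum_z\sqrt{f_if_i'}$. Then $a_i\ge e^{-\epsilon/2}$ and $1-a_i\le e^\epsilon\chi_i/8$. So $-\log a_i\le e^{3\epsilon/2}\chi_i/8$.

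Let $\tilde{\mathbb E}$ denote expectation under the product of the laws $\sqrt{f_if_i'}/a_i$, and put $\ell_i=\log(f_i/f_i')$. We have
$$|\ell_i|\le\epsilon,\qquad\tilde{\mathbb E}\ell_i^2=O(\chi_i),\qquad\tilde{\mathbb E}\sinh(\ell_i/2)=0.$$
These imply $|\tilde{\mathbb E}\ell_i|=O(\epsilon\chi_i)$.

Let $\chi=\sum_i\chi_i$. By Jensen's inequality, the Bayes error for testing $y$ against $y^j$ is
$$\frac12\Big(\prod_ia_i\Big)\tilde{\mathbb E}\,e^{-|\sum_i\ell_i|/2}\ge\frac12\exp\Big(-(1+C_2\epsilon)\frac\chi8-C_2\sqrt\chi\Big),$$
where $C_2$ is absolute. The right side is convex and decreasing in $\chi$. Average it over $(y,j)$ and use (20). With $x=n\epsilon^2\omega(\nu)/(8m)$, the average risk is at least
$$\tfrac12\exp\big(-(1+O(\epsilon))x-O(\sqrt x)\big).$$

Finally, $\omega$ is Lipschitz in the profile, because $|kM_k(\nu)^2-kM_k(\nu')^2|\le2k^2b^{2k-1}\operatorname{dist}(\nu,\nu')$. Choose $\delta\le\eta$ so that $\omega$ changes by a relative amount of at most $\eta/10$ within distance $\delta$ of $\nu$. For large $m$ and $N$, the probability in (18) is less than half of the last display. Subtracting it yields the required $y$ and $\theta'$, since $x\ge\mu^2N/8$ is large. The same argument applies with $M_1^2$ in place of $\omega$. ∎
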